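\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{bm,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rI}{\mathrm{I}}

\begin{document}
\title{The limits of variable selection via thresholding\\ at the estimated coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression variables are often selected by discarding those whose estimated coefficients fall below a threshold. Ho and Nguyen choose the threshold by minimizing the refitted least squares risk plus a decreasing function of the threshold. They prove consistency for a fixed list of candidates, run the method with the absolute estimated coefficients as candidates, and leave open the design of an efficient penalty. We find the best performance of the latter version over all deterministic nonincreasing penalties, for normal errors and at least one relevant and two irrelevant covariates. In fixed dimension, with a nonsingular random design having four moments and a least squares or $\sqrt n$-consistent ridge estimator, the least probability of incorrect selection is asymptotic to a multiple of $1/n$, whose constant we identify. Next let $p\to\infty$, with least squares, sparse signals of equal size, and a design that is orthogonal, or standard normal with $p=o(n)$. Then no penalty is consistent at any constant multiple of the signal size $\sqrt{\log p/n}$. The best limiting probability of correct selection is a step function of the signal size with infinitely many jumps, equal to $0.470\ldots$ just above the exact recovery boundary.
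\end{abstract}

\section{Introduction}

Hard thresholding is among the simplest methods of variable selection, and with a well-placed threshold it can be optimal; see \citet{genovese}, \citet{butucea}, and \citet{gao}. The practical difficulty is to place the threshold using the data.

Consider the linear model
\[
\bm Y=\X\bb_0+\bm\epsilon,\qquad \bm\epsilon\sim\mathrm N(\bm 0,\sigma^2\Id),
\]
where the design $\X\in\mathbb R^{n\times p}$ is independent of $\bm\epsilon$ and $\sigma>0$. Write $[p]=\{1,\dots,p\}$, and let $\cS_0=\{j\in[p]:\beta_{0,j}=0\}$ be the irrelevant set. Throughout, we suppose that there are $q=|\cS_0|\ge2$ irrelevant and $s=p-q\ge1$ relevant coordinates, and we put $\beta_{\min}=\min_{j\notin\cS_0}|\beta_{0,j}|$.

\citet{ho} estimate $\cS_0$ from an initial estimator $\hat{\bb}_n$ and a list of thresholds. For each threshold $\delta$, they drop the coordinates with $|\hat\beta_{n,j}|\le\delta$, refit by least squares, and add to the empirical risk a penalty $P(\delta)$ that decreases in $\delta$. The minimizer gives the estimate $\hat\cS_n$. The distinctive feature is that the penalty depends on the threshold rather than on the number of retained variables. They prove consistency when $p$ and the list are fixed, and some threshold lies below $\beta_{\min}$. In all of their numerical work, however, the list is the \emph{empirical grid} $\{|\hat\beta_{n,j}|:j\in[p]\}$, which requires no knowledge of $\beta_{\min}$. They close by raising the problems of allowing infinitely many thresholds and of designing and calibrating an efficient penalty.

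We ask how far their guarantee can be taken on the empirical grid. To this end, we study the infimum $\pi_n^*$ of $\PP(\hat\cS_n\ne\cS_0)$ over all deterministic nonincreasing penalties, including those that depend on $n$ and on the true parameters. Our findings are as follows.

For orthogonal designs and ordinary least squares (OLS), Theorem \ref{thm:finite} gives a finite sample lower bound, by which consistency requires $n\beta_{\min}^2/(\sigma^2\log q)\to\infty$. For fixed $p$, a nonsingular random design with four moments, and OLS or a ridge estimator with $\lambda_n/\sqrt n$ convergent, Theorem \ref{thm:fixed} identifies the positive and finite limit of $n\pi_n^*$. In the same setting, any fixed threshold in $(0,\beta_{\min})$ errs with exponentially small probability.

Theorem \ref{thm:stair} concerns $p\to\infty$, with OLS, an orthogonal design or a standard normal design with $p=o(n)$, and sparse signals of a common size proportional to $\sqrt{\log p/n}$. Here the success probability of a well-placed threshold jumps from $0$ to $1$ at the exact recovery boundary. On the empirical grid, the best success probability instead climbs an infinite staircase and never reaches $1$. Finally, in the setting of Theorem \ref{thm:fixed}, Theorem \ref{thm:power} gives the exact error rates of the power penalties of \citet{ho}. It shows that no data-driven choice of their multiplier improves on $1/n$, whereas evaluating the same penalties at the smallest retained coefficient gives an error below every power of $n$.

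All of the lower bounds have one cause. On the empirical grid, the true model is penalized at the largest irrelevant coefficient, and the next model at the second largest. The penalty must change appreciably between these two points, wherever they fall and however close they are. Yet its total change is limited, since otherwise a relevant variable is dropped.

The closest mathematical precedent comes from wireless networks. \citet{shah} seek a monotone map from independent and identically distributed (IID) metrics to bounded waiting times that separates the best node from the runner-up by a fixed window. They show by rounding that a step function is optimal, and they solve the Poisson limit by a recursion. We use their rounding idea in Theorems \ref{thm:finite} and \ref{thm:stair}, and their recursion for one estimate in Theorem \ref{thm:stair}. In our problem the coefficients may be dependent, the window is random, and every larger model competes with the true one, so that the limiting problems and their values are different. The localization argument for Theorem \ref{thm:fixed} is modeled on high-resolution quantization \citep[see][]{gray}.

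In regression, \citet{zheng} and \citet{pokarowski} also order the variables and minimize a criterion along the resulting nested family. They penalize model size, and the latter authors obtain exponential error bounds under normal errors. The lower bounds of \citet{genovese}, \citet{butucea}, and \citet{gao} concern signals that are too weak to be separated from the noise. Ours apply even when the signals are strong and the true model is a candidate with overwhelming probability. We know of no earlier error rates or lower bounds for the criterion of \citet{ho}. Their theorems concern fixed grids and are not contradicted by ours.

Section 2 defines the algorithm, and Section 3 presents the results. Section 4 evaluates some of the formulas, and Section 5 concludes. The longer proofs are in the Appendix.

\section{The thresholding algorithm}

Our initial estimator is
\[
\hat{\bb}_n=(\X^\top\X+\lambda_n\Id)^{-1}\X^\top\bm Y,
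\]
where $\lambda_n\ge0$ is deterministic and $\lambda_n=0$ gives OLS. If $\X^\top\X$ is singular, the output of the algorithm may be defined arbitrarily. Otherwise, the values $|\hat\beta_{n,j}|$ are almost surely distinct and positive, and we order them as $\delta_1>\dots>\delta_p$. For $\cS\subset[p]$ and $k\in[p]$, let
\[
\hat\psi_n(\cS)=\min_{\bb:\ \beta_j=0\ \text{for}\ j\in\cS}\ \frac1n\|\bm Y-\X\bb\|^2,
\qquad
\cS_{k,n}=\{j\in[p]:|\hat\beta_{n,j}|\le\delta_k\}.
\]
The algorithm returns $\hat\cS_n=\cS_{\hat K_n,n}$, where
\begin{equation}\label{eq:alg}
\hat K_n=\min\Big\{\underset{k\in[p]}{\arg\min}\ \big(\hat\psi_n(\cS_{k,n})+P(\delta_k)\big)\Big\}.
\end{equation}
This is the procedure of \citet[Sec.~4]{ho}. Their spline thresholding functions only rescale the retained columns, and so give the same minimum risks.

\subsection{Penalty functions}

Let $\mathcal P$ be the class of deterministic nonincreasing functions $P:(0,\infty)\to[0,\infty)$. We write $\pi_n(P)=\PP(\hat\cS_n\ne\cS_0)$ for the error probability under $P$, and
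\[
\pi_n^*=\inf_{P\in\mathcal P}\pi_n(P).
\]
The infimum is taken separately for each $n$ and each law of the data. Following \citet{sin} in their choice of rate, \citet{ho} use the power penalties
\begin{equation}\label{eq:power}
P_n(\delta)=\frac{c}{\delta^{r}}\,\frac{\log n}{\sqrt n},\qquad c,r>0,
\end{equation}
with $r\in\{0.25,0.4,0.5\}$.

\subsection{The event of correct selection}

The subscripts $\rR$ and $\rI$ denote restriction to the relevant and irrelevant coordinates. We standardize the penalty and the irrelevant coefficients by
\[
g(x)=\frac{n}{\sigma^2}P\Big(\frac{\sigma x}{\sqrt n}\Big),\qquad \bm U=\frac{\sqrt n}{\sigma}\hat{\bb}_{n,\rI}.
\]
As $P$ ranges over $\mathcal P$, so does $g$. Let $A_1>\dots>A_q$ be the ordered values of $|U_j|$. Let $j_*$ be the relevant coordinate with the smallest $|\hat\beta_{n,j}|$, and put $A_0=\sqrt n|\hat\beta_{n,j_*}|/\sigma$. With $\mathcal J_k\subset\cS_0$ the coordinates corresponding to $A_1,\dots,A_k$, define
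\[
W_k=\frac n{\sigma^2}\big\{\hat\psi_n(\cS_0)-\hat\psi_n(\cS_0\setminus\mathcal J_k)\big\},\qquad
D=\frac n{\sigma^2}\big\{\hat\psi_n(\cS_0\cup\{j_*\})-\hat\psi_n(\cS_0)\big\}.
\]
Thus $W_k$ is the gain from admitting $k$ irrelevant variables, and $D$ is the cost of dropping one relevant variable. The overfitting events are
\[
\cO_k=\{g(A_{k+1})-g(A_1)<W_k\},\qquad k\in[q-1].
\]

\begin{lem}\label{lem:event}
The following hold almost surely when $\X^\top\X$ is invertible.
\begin{itemize}
\item[(i)] If $\hat\cS_n=\cS_0$, then $A_0>A_1$, $g(A_1)-g(A_0)<D$, and no $\cO_k$ occurs.
\item[(ii)] If $A_0>A_1$, $g(A_1)<D$, and no $\cO_k$ occurs, then $\hat\cS_n=\cS_0$.
\end{itemize}
\end{lem}

\begin{proof}
The set $\cS_0$ is a candidate exactly when $A_0>A_1$, and its index is then $s+1$. In that case, $\cO_k$ says that index $s+1+k$ has a strictly smaller criterion than index $s+1$. Similarly, $g(A_1)-g(A_0)<D$ says that index $s$ has a strictly larger criterion. This gives (i). For (ii), every index $k\le s$ has risk at least that of index $s$, and a nonnegative penalty.
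\end{proof}

\section{Theoretical results}

We begin with orthogonal designs, where the obstruction is easiest to see. Let $F$ be the distribution function of the absolute value of a standard normal variable. Define $z_q$ by $F(z_q)^{q/2}=1/2$, so that $z_q^2\sim2\log q$ as $q\to\infty$.

\begin{thm}\label{thm:finite}
If $\X^\top\X=n\Id$ and $\lambda_n=0$, then
\[
\pi_n^*\ge\frac{z_q^2}{4\,(n\beta_{\min}^2/\sigma^2+1+2z_q^2)}.
\]
\end{thm}

\begin{proof}
Here $W_1=A_1^2$, $D=A_0^2$, and $\bm U$ is standard normal and independent of $A_0$. Fix $g$, condition on $A_0$, and put $m=\lceil D/z_q^2\rceil$. The level sets of the nonincreasing function
\[
x\mapsto\min\big\{m,\ \lfloor (g(x)-g(A_0))_+/z_q^2\rfloor\big\}
\]
divide $(z_q,\infty)$ into at most $m+1\le D/z_q^2+2$ intervals. Selection is incorrect whenever $A_1$ and $A_2$ lie in the same interval. Indeed, by Lemma \ref{lem:event}(i), correct selection would force $A_1<A_0$ and a common level below $m$. But then $g(A_2)-g(A_1)<z_q^2<W_1$, so that $\cO_1$ occurs.

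If $F$ takes the values $u\le v$ at the ends of an interval, then that interval contains both $A_1$ and $A_2$ with probability
\begin{align*}
v^q-u^q-qu^{q-1}(v-u)
={}&(v^{q/2}-u^{q/2})^2\\
&+2u^{q/2}\Big\{v^{q/2}-u^{q/2}-\frac q2u^{q/2-1}(v-u)\Big\}.
\end{align*}
The last term is nonnegative by convexity, since $q\ge2$. The increments $v^{q/2}-u^{q/2}$ sum to $1/2$ over the intervals. By the Cauchy--Schwarz inequality, the conditional error probability is therefore at least $1/\{4(D/z_q^2+2)\}$. Jensen's inequality and the bound $\EE D\le n\beta_{\min}^2/\sigma^2+1$ finish the proof.
\end{proof}

We next find the exact asymptotics for correlated random designs, under the same moment condition on the covariates as in \citet{ho}.

\begin{assumption}\label{assu:fixed}
The quantities $p$, $\bb_0$, and $\sigma$ are fixed. The rows of $\X$ are IID copies of a vector $\bm X$, where $\EE\|\bm X\|^4<\infty$ and $\bS=\EE[\bm X\bm X^\top]$ is positive definite. Furthermore, $\lambda_n/\sqrt n\to\lambda\in[0,\infty)$.
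\end{assumption}

This covers the OLS and ridge simulations of \citet{ho}. Put
\[
\bG=\bS_{\rI\rI}-\bS_{\rI\rR}\bS_{\rR\rR}^{-1}\bS_{\rR\rI},\qquad
\bm b=-\frac\lambda\sigma(\bS^{-1}\bb_0)_\rI,\qquad
\Delta=\min_{j:\,|\beta_{0,j}|=\beta_{\min}}\frac{\beta_{\min}^2}{(\bS_{\rR\rR}^{-1})_{jj}}.
\]
Here $\Delta$ is the least excess risk from omitting a smallest signal. The limiting density of $\bm U$ is that of $\mathrm N(\bm b,\bG^{-1})$, which we call $\phi$. When $\bm U=\bm u$, the limiting gain from admitting coordinate $a\in\cS_0$ is $w_a(\bm u)=\{\bG(\bm u-\bm b)\}_a^2/\Gamma_{aa}$. For $0<y\le x$ and $t\in\mathbb R$, define
\begin{equation}\label{eq:h}
h(x,y,t)=\sum_{a\ne a'}\ \sum_{u_a=\pm x,\ u_{a'}=\pm y}\ \int_{[-y,y]^{q-2}}\phi(\bm u)\,\mathbf 1\big(w_a(\bm u)>t\big)\prod_{j\ne a,a'}\mathrm du_j.
\end{equation}
The first sum is over ordered pairs in $\cS_0$, and there is no integration if $q=2$. This is the limiting density of $(A_1,A_2)$ on the event that the gain exceeds $t$. Near ties at height $z$ are thus described by $H_z(t)=h(z,z,t)$, for $t\ge0$.

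Each $H_z$ belongs to the class $\mathcal H$ of nonincreasing functions $H:[0,\infty)\to[0,\infty)$ with bounded support. For $H\in\mathcal H$ and $L\ge0$, let
\[
E_L(H)=\inf_G\iint_{0<y<x<1}H\big(G(y)-G(x)\big)\,\mathrm dy\,\mathrm dx,
\]
where $G$ ranges over the nonincreasing functions from $(0,1)$ to $[0,L]$. This measures the least overfitting that is possible when the penalty may fall by $L$ across an interval.

\begin{lem}\label{lem:energy}
Let $H,H'\in\mathcal H$, where $H$ vanishes on $[B,\infty)$ and $B>0$.
\begin{itemize}
\item[(i)] The limit $E(H)=\lim_{L\to\infty}LE_L(H)$ exists, and $E(H)\le(L+B)E_L(H)$ for every $L\ge0$.
\item[(ii)] We have $\|H\|_1/2\le E(H)\le\|H\|_1$, with equality on the left if $H$ is a multiple of the indicator of $[0,B)$.
\item[(iii)] For each $\varepsilon>0$, $E(H')\le(1+\varepsilon)\{E(H)+\|H-H'\|_1/\varepsilon\}$. Hence $E$ is continuous on $\mathcal H$ in the $L^1$ norm.
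\end{itemize}
\end{lem}

\begin{proof}
(i) Given $G$ with values in $[0,L]$ and $N\in\mathbb N$, define
\[
G_N(x)=G(Nx-i)+(N-1-i)(L+B)
\]
on $(i/N,(i+1)/N)$, for $0\le i<N$, and extend it monotonically to the endpoints. Points in different cells have values at least $B$ apart. The double integral for $G_N$ is thus $1/N$ times that for $G$. It follows that $E_{L'}(H)\le E_L(H)/\lfloor L'/(L+B)\rfloor$ for $L'\ge L+B$, and so
\[
\limsup_{L'\to\infty}L'E_{L'}(H)\le(L+B)E_L(H).
\]
Taking the lower limit as $L\to\infty$ shows that the limit exists.

(ii) The choice $G(x)=L(1-x)$ gives the upper bound. For any $G$ and $w\in(0,B]$, the function $\lfloor G/w\rfloor$ takes at most $L/w+1$ values. By the Cauchy--Schwarz inequality, the set $\{y<x:G(y)-G(x)<w\}$ therefore has area at least $w/\{2(L+B)\}$. Apply this with $w$ equal to the length of $\{H>v\}$, and integrate over $v>0$. This gives $E_L(H)\ge\|H\|_1/\{2(L+B)\}$. The case of equality follows from (i) with $L=0$.

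(iii) Replace $G$ by $\tilde G(x)=G(x)+\varepsilon L(1-x)$, which does not increase the double integral for $H$. Since $\tilde G$ expands distances by a factor of at least $\varepsilon L$, for each $x$ we have
\[
\int_0^x|H-H'|\big(\tilde G(y)-\tilde G(x)\big)\,\mathrm dy\le\frac{\|H-H'\|_1}{\varepsilon L}.
\]
Thus $E_{(1+\varepsilon)L}(H')\le E_L(H)+\|H-H'\|_1/(\varepsilon L)$. Multiply by $(1+\varepsilon)L$ and let $L\to\infty$.
\end{proof}

We can now state our first main result, which is proved in Appendix \ref{app:fixed}.

\begin{thm}\label{thm:fixed}
Under Assumption \ref{assu:fixed},
\[
\lim_{n\to\infty}n\pi_n^*=\frac{\sigma^2C_*}{\Delta},\qquad\text{where}\quad
C_*=\Big(\int_0^\infty\sqrt{E(H_z)}\,\mathrm dz\Big)^2\in(0,\infty).
\]
If $\lambda=0$ and $\bG=\Id$, then
\begin{equation}\label{eq:Cq}
C_*=\frac{2(q-1)}{q}\Big(\int_0^\infty z\,\mathrm d\{F(z)^{q/2}\}\Big)^2.
\end{equation}
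Moreover, under Assumption \ref{assu:fixed}, $n\pi_n(P_n)\to\infty$ for every sequence $P_n\in\mathcal P$ such that $P_n(\delta_{s+1})=o_\PP(1)$.
\end{thm}

For a general $\bG$, Lemma \ref{lem:energy}(ii) places $C_*$ within a factor of two of the explicit quantity $(\int_0^\infty\|H_z\|_1^{1/2}\mathrm dz)^2$. The last assertion shows that penalties that vanish in probability at every grid point, as required in Assumption 3 of \citet{ho}, cannot attain the rate $1/n$.

We turn to growing dimension, where the number of thresholds also grows.

\begin{assumption}\label{assu:high}
We have $\lambda_n=0$ and $p=p_n\to\infty$. Either $\X^\top\X=n\Id$, or the entries of $\X$ are IID standard normal and $p/n\to0$. For constants $\vartheta\in[0,1)$ and $\rho>\vartheta$, it holds that $\log s/\log p\to\vartheta$ and that $|\beta_{0,j}|=\sigma\sqrt{2\rho\log p/n}$ for all $j\notin\cS_0$.
\end{assumption}

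Put $\kappa=(\sqrt\rho-\sqrt\vartheta)^2$. The curve $\kappa=1$ is the familiar boundary for exact recovery \citep[cf.][]{genovese,butucea,gao}. When $\kappa>1$, the single threshold $\sigma\sqrt{(1+\kappa)\log p/n}$ is consistent, as can be seen from \eqref{eq:extremes} below.

Let $0=t_0\le t_1\le\dots\le t_m<\infty$, and let $N_i$ count the points of a unit rate Poisson process in $(t_{i-1},t_i]$. Let $\mathcal V(\bm t)$ be the event that some $N_i$ is positive and that, with $j$ the first such index,
\[
N_j+\dots+N_i\le i-j+1\qquad\text{for all }j\le i\le m.
\]
Define $v_m=\sup_{\bm t}\PP(\mathcal V(\bm t))$. Our second main result is proved in Appendix \ref{app:stair}.

\begin{thm}\label{thm:stair}
Under Assumption \ref{assu:high},
\[
\lim_{n\to\infty}(1-\pi_n^*)=
\begin{cases}
0&\text{if }\kappa<1,\\
v_m&\text{if }m-1<\kappa<m\text{ for an integer }m\ge2.
\end{cases}
\]
For every $\kappa$, including the integers, $\limsup_n(1-\pi_n^*)\le v_{\lfloor\kappa\rfloor+1}<1$. The sequence $(v_m)$ is strictly increasing, with
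\[
v_2=\frac{1+\sqrt5}{2}\,e^{1-\sqrt5}=0.470\ldots
\qquad\text{and}\qquad
\lim_{m\to\infty}m(1-v_m)=2.
\]
\end{thm}

Thus each of the curves $\sqrt\rho=\sqrt\vartheta+\sqrt m$, for $m\in\mathbb N$, is a phase transition. Between consecutive curves, a stronger signal brings no improvement in the limit, and beyond none of them is the method consistent.

Our last result concerns the penalties \eqref{eq:power}, and is proved in Appendix \ref{app:power}.

\begin{thm}\label{thm:power}
Let Assumption \ref{assu:fixed} hold, and let $P_n$ be given by \eqref{eq:power} with $c,r>0$ fixed.
\begin{itemize}
\item[(i)] If $r\le1/2$, then
\[
\lim_{n\to\infty}n^{(1+r)/2}(\log n)\,\pi_n(P_n)=\frac{\sigma^{2+r}}{cr}\int_0^\infty z^{1+r}\|H_z\|_1\,\mathrm dz\in(0,\infty).
\]
\item[(ii)] If $c$ is replaced by any positive random variable $\hat c_n$, which may depend on the data and on $\bb_0$, then $\liminf_n n\PP(\hat\cS_n\ne\cS_0)>0$.
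\item[(iii)] If $P_n(\delta_k)$ is replaced by $P_n(\delta_{k-1})$ in \eqref{eq:alg}, with $P_n(\delta_0)=0$, then for all large $n$,
\[
\PP(\hat\cS_n\ne\cS_0)\le\exp\big(-n^{(1+r)/(2+r)}\big).
\]
\end{itemize}
\end{thm}

Part (i) shows that the OLS and ridge procedures simulated by \citet{ho} are consistent, which their theory does not cover. Part (ii) limits every calibration of the multiplier, including the analogue of the slope heuristic of \citet{birge} that they suggest. For part (iii), note that all thresholds in $[\delta_k,\delta_{k-1})$ give the same model, but not the same penalty. The empirical grid charges each model the largest of these penalties. Charging their infimum instead removes the $1/n$ barrier, at no computational cost.

\section{Numerical examples}

The values in this section come from evaluating the formulas above, and not from simulation. Table \ref{tab:bounds} uses the signal of scenario S1 in \citet{ho}, which has $s=10$, $\beta_{\min}=0.2$, and $\sigma=1$, but with an orthogonal design. We compare Theorem \ref{thm:finite}, where $z_{10}\approx1.516$ and $z_{40}\approx2.119$, with the union bound $p\{1-F(0.1\sqrt n)\}$ for the fixed threshold $0.1$.

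\begin{table}[ht]
\centering
\caption{Bounds on the probability of incorrect selection.}\label{tab:bounds}
\begin{tabular}{|cc|cc|}
\hline
$n$&$p$&Empirical grid, any $P\in\mathcal P$&Fixed threshold $0.1$\\
\hline\hline
2500&20&$\ge5.4\times10^{-3}$&$\le1.2\times10^{-5}$\\
10000&20&$\ge1.4\times10^{-3}$&$\le3.1\times10^{-22}$\\
2500&50&$\ge1.0\times10^{-2}$&$\le2.9\times10^{-5}$\\
10000&50&$\ge2.7\times10^{-3}$&$\le7.7\times10^{-22}$\\
\hline
\end{tabular}
\end{table}

For even $q$, the integral in \eqref{eq:Cq} is the expected maximum of $q/2$ independent absolute normal variables. Thus $C_*=2/\pi$ for $q=2$, and $C_*=6/\pi$ for $q=4$. By Theorem \ref{thm:power}(i), the choices $r=0.25$, $0.4$, and $0.5$ give error probabilities of exact orders $n^{-5/8}/\log n$, $n^{-7/10}/\log n$, and $n^{-3/4}/\log n$.

\section{Conclusion}

Using the estimated coefficients as thresholds lists the thresholded models efficiently, but it limits what a penalty on the threshold can achieve. Under normal errors, we have found that limit: an error probability asymptotic to $\sigma^2C_*/(n\Delta)$ under Assumption \ref{assu:fixed}, and the staircase $(v_m)$ under Assumption \ref{assu:high}. The penalties that attain these values depend on unknown parameters, and so serve as benchmarks. For practice, Theorem \ref{thm:power}(iii) suggests changing the point at which the penalty is evaluated.

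Three questions remain. First, we have only an upper bound at integer values of $\kappa$, and we have not treated correlated designs of growing dimension. Second, our proofs use a regular density for the irrelevant coefficients, and they do not cover non-normal errors or the adaptive ridge estimator. Third, we have no closed form for $E(H)$ in general, and thus none for $C_*$ when the irrelevant coefficients are correlated.

\appendix
\part*{Appendix}

We write $C$ for large constants that do not depend on $n$ or on the penalty. Let $\tilde{\bb}$ be the OLS estimator and $\hat{\bS}=\X^\top\X/n$. Let $\hat{\bG}$ be formed from $\hat{\bS}$ as $\bG$ is from $\bS$, and put $\bm\xi=\sqrt n\,\hat{\bG}\tilde{\bb}_\rI/\sigma$. The formulas for partitioned least squares give
\begin{equation}\label{eq:ls}
W_k=\bm\xi_{\mathcal J_k}^\top(\hat{\bG}_{\mathcal J_k\mathcal J_k})^{-1}\bm\xi_{\mathcal J_k},\qquad
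D=\frac n{\sigma^2}\,\frac{(\tilde{\bb}_\rR+\hat{\bS}_{\rR\rR}^{-1}\hat{\bS}_{\rR\rI}\tilde{\bb}_\rI)_{j_*}^2}{(\hat{\bS}_{\rR\rR}^{-1})_{j_*j_*}}.
\end{equation}
We also have
\begin{equation}\label{eq:ridge}
\hat{\bb}_n=\tilde{\bb}-\frac{\lambda_n}{n}\Big(\hat{\bS}+\frac{\lambda_n}{n}\Id\Big)^{-1}\tilde{\bb}.
\end{equation}

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

Put $\Lambda_n=n\Delta/\sigma^2$, and let $w(\bm u)=w_a(\bm u)$ for the $a$ that maximizes $|u_a|$. We first approximate the quantities in Lemma \ref{lem:event} outside an event of probability $o(1/n)$. We then divide the range of $A_1$ into short cells, and apply Lemma \ref{lem:energy} in each cell.

\begin{lem}\label{lem:approx}
Under Assumption \ref{assu:fixed}, there are numbers $\zeta_n\to0$ and events $\cG_n\subset\cD_n$, with $\PP(\cG_n^{\mathrm c})=o(1/n)$, such that the following hold for large $n$.
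\begin{itemize}
\item[(a)] The measure $\PP(\cD_n,\ \bm U\in\cdot)$ has a density $\phi_n(\bm u)\le Ce^{-\|\bm u\|^2/C}$, and $\phi_n/\phi\to1$ uniformly on compact sets.
\item[(b)] On $\cG_n$, we have $A_0\ge\sqrt n/C>A_1$ and $(1-\zeta_n)\Lambda_n\le D\le Cn$. Furthermore,
\[
|W_1-w(\bm U)|\le\zeta_n(1+A_1^2),\qquad \max_kW_k\le C(1+A_1^2).
\]
\item[(c)] For every $x>0$, $\liminf_n\PP\big(\cG_n,\ A_1<x,\ D\le(1+\zeta_n)\Lambda_n\big)>0$.
\end{itemize}
\end{lem}

\begin{proof}
The entries of $\bm X\bm X^\top$ have finite variances. In the Frobenius norm, $n\|\hat{\bS}-\bS\|^2$ therefore converges in law, and its mean equals that of the limit. Hence it is uniformly integrable, and Markov's inequality gives $n\PP(\|\hat{\bS}-\bS\|>\varepsilon)\to0$ for each $\varepsilon>0$. The same is then true for some sequence $\varepsilon_n\to0$. Set
\[
\cD_n=\{\|\hat{\bS}-\bS\|\le\varepsilon_n\},\qquad
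\cG_n=\cD_n\cap\{\sqrt n\|\tilde{\bb}-\bb_0\|\le\log n\}.
\]
Given $\X$, on $\cD_n$, we have $\sqrt n(\tilde{\bb}-\bb_0)/\sigma\sim\mathrm N(\bm0,\hat{\bS}^{-1})$. The normal tail bound thus gives $\PP(\cG_n^{\mathrm c})=o(1/n)$.

By \eqref{eq:ridge}, $\bm V=\sqrt n(\hat{\bb}_n-\bb_0)/\sigma$ is also conditionally normal. Its mean and covariance converge to $-\lambda\bS^{-1}\bb_0/\sigma$ and $\bS^{-1}$, uniformly on $\cD_n$. Since $\bm U=\bm V_\rI$ and $(\bS^{-1})_{\rI\rI}=\bG^{-1}$, this proves (a).

Uniformly on $\cG_n$, both $\tilde{\bb}$ and $\hat{\bb}_n$ converge to $\bb_0$, and $\sqrt n\tilde{\bb}_\rI/\sigma-(\bm U-\bm b)\to\bm0$. In particular, $|\beta_{0,j_*}|=\beta_{\min}$ for large $n$. Now \eqref{eq:ls} gives (b), together with the uniform approximation
\[
\sigma^2D/n=\beta_{\min}^2/(\bS_{\rR\rR}^{-1})_{j_*j_*}+o(1).
\]
For (c), let $j_0$ attain the minimum that defines $\Delta$. On $\cG_n$, the index $j_*$ minimizes $\operatorname{sign}(\beta_{0,j})V_j$ over those $j$ with $|\beta_{0,j}|=\beta_{\min}$. Hence $j_*=j_0$ and $A_1<x$ whenever $\bm V$ lies in a certain fixed, nonempty open set. This set has positive probability under the limiting normal law.
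\end{proof}

\begin{lem}\label{lem:tails}
Let Assumption \ref{assu:fixed} hold, and suppose that $g(y)-g(x)\ge\tau e^{-x}(x-y)$ for all $0<y<x$, where $\tau>0$. Then, for large $n$ and every Borel set $J\subset(0,\infty)$,
\[
\PP(\cG_n\cap\cO_1,\ A_1\in J)\le\frac C\tau\int_Je^{-x^2/C}\mathrm dx,
\qquad
\PP\Big(\cG_n\cap\bigcup_{k\ge2}\cO_k\Big)\le\frac C{\tau^2}.
\]
\end{lem}

\begin{proof}
On $\cG_n\cap\cO_k$, Lemma \ref{lem:approx}(b) gives $A_1-A_{k+1}\le d(A_1)/\tau$, where $d(x)=C(1+x^2)e^x$. Suppose that the largest coordinate of $\bm U$ has absolute value $x$. If $k=1$, the other coordinates are confined to a set of volume at most $Cx^{q-2}d(x)/\tau$. If $k\ge2$, two of them are within $d(x)/\tau$ of $\pm x$, and the volume is at most $Cx^{q-3}d(x)^2/\tau^2$. Integrate over $x$, using the bound $Ce^{-x^2/C}$ on the density.
\end{proof}

\paragraph{Localization.}
Fix $z>0$. For all but countably many $t$, the set $\{w_a=t\}$ contributes nothing to the integrals in \eqref{eq:h} at $x=y=z$. By dominated convergence, $h$ is continuous at $(z,z,t)$ for such $t$. Consequently, $z\mapsto H_z$ is continuous in $L^1$.

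The norm $\|H_z\|_1$ is obtained by replacing the indicator in \eqref{eq:h} by $w_a(\bm u)$, so it is at most $Ce^{-z^2/C}$. It is positive, since $w_a$ cannot vanish at both $u_a=z$ and $u_a=-z$ with the other coordinates fixed. By Lemma \ref{lem:energy}(ii), $0<C_*<\infty$.

Fix $M>1$ and an integer $N\ge M$. Divide $[1/M,M]$ into cells $J_i=[x_{i-1},x_i]$, for $i\in[N]$, of common length $\eta\le1$. For $t\ge0$, put
\[
H_i^-(t)=\inf_{x,y\in J_i,\ y\le x}h(x,y,t+\eta),\qquad
H_i^+(t)=\sup_{x,y\in J_i,\ y\le x}h(x,y,t-\eta).
\]
These functions belong to $\mathcal H$, are uniformly bounded, and vanish on $[B,\infty)$, where $B=1+\max_a\max_{\|\bm u\|_\infty\le M}w_a(\bm u)$. As $N\to\infty$, the functions $H_i^\pm$ of a cell containing $z$ converge to $H_z$ almost everywhere, and hence in $L^1$. Lemma \ref{lem:energy} and bounded convergence give
\begin{equation}\label{eq:riemann}
I^\pm:=\sum_{i=1}^N\eta\sqrt{E(H_i^\pm)}\ \longrightarrow\ \int_{1/M}^M\sqrt{E(H_z)}\,\mathrm dz\qquad(N\to\infty).
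\end{equation}
In the next two steps, $n\to\infty$ with $M$ and $N$ fixed. For large $n$, Lemma \ref{lem:approx}(b) gives
\begin{equation}\label{eq:W}
|W_1-w(\bm U)|\le\eta\quad\text{and}\quad W_1\le B\qquad\text{on }\cG_n\cap\{A_1\le M\}.
\end{equation}

\paragraph{The lower bound.}
Let $g\in\mathcal P$, and put $L_i=g(x_{i-1})-g(x_i)$. We retain only the part of $\cO_1$ on which $A_1$ and $A_2$ share a cell. By Lemma \ref{lem:event}(i), Lemma \ref{lem:approx}(a), and \eqref{eq:W}, uniformly in $g$,
\begin{align}
\pi_n(P)+o(1/n)
&\ge(1-o(1))\sum_i\iint_{x,y\in J_i,\ y<x}h\big(x,y,g(y)-g(x)+\eta\big)\,\mathrm dy\,\mathrm dx\nonumber\\
&\ge(1-o(1))\sum_i\eta^2E_{L_i}(H_i^-)\nonumber\\
&\ge(1-o(1))\sum_i\frac{\eta^2E(H_i^-)}{L_i+B}
\ \ge\ \frac{(1-o(1))(I^-)^2}{g(1/M)-g(M)+NB}.\label{eq:lower}
\end{align}
The last line uses Lemma \ref{lem:energy}(i) and the Cauchy--Schwarz inequality.

Consider any penalties $P_n$, with standardized forms $g_n$, and any subsequence along which $\pi_n(P_n)\to0$. We claim that $g_n(1/M)-g_n(M)\le(1+\zeta_n)\Lambda_n$ eventually along this subsequence. If this fails for a large $n$, then on the event in Lemma \ref{lem:approx}(c) with $x=1/M$, we have $A_0\ge M$ and
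\[
g_n(A_1)-g_n(A_0)\ge g_n(1/M)-g_n(M)>D.
\]
Selection is then incorrect on an event whose probability is bounded away from zero. This proves the claim. Inserting it in \eqref{eq:lower} gives $\liminf_n\Lambda_n\pi_n^*\ge(I^-)^2$. Letting $N\to\infty$ and then $M\to\infty$, we obtain $\liminf_n\Lambda_n\pi_n^*\ge C_*$.

\paragraph{The upper bound.}
Fix $\varepsilon\in(0,1/2)$, and allocate to the $i$th cell the amount
\[
L_i=(1-2\varepsilon)\Lambda_n\,\eta\sqrt{E(H_i^+)}\big/I^+.
\]
Each $L_i$ tends to infinity, since $H_i^+\ge H_z$ for $z\in J_i$. Choose $G_i$ that attains $E_{L_i}(H_i^+)$ to within $n^{-2}$. Extend it by $L_i+B$ on $(-\infty,0]$ and by $0$ on $[1,\infty)$, and define
\[
g(x)=\sum_{i=1}^NG_i\Big(\frac{x-x_{i-1}}\eta\Big)+\varepsilon\Lambda_ne^{-x}.
\]
Then $g\in\mathcal P$ and $g\le(1-\varepsilon)\Lambda_n+NB$. Thus $g(A_1)<D$ on $\cG_n$ for large $n$, and by Lemma \ref{lem:event}(ii), an error on $\cG_n$ requires some $\cO_k$.

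If $A_1\in J_i$ and $A_2\le x_{i-1}<A_1$, then $g(A_2)-g(A_1)\ge B$, and \eqref{eq:W} excludes $\cO_1$ on $\cG_n$. Therefore
\begin{align*}
\PP(\cG_n\cap\cO_1,\ 1/M\le A_1\le M)
&\le(1+o(1))\sum_i\eta^2\{E_{L_i}(H_i^+)+n^{-2}\}\\
&=\frac{(1+o(1))(I^+)^2}{(1-2\varepsilon)\Lambda_n}.
\end{align*}
Lemma \ref{lem:tails} applies with $\tau=\varepsilon\Lambda_n$, and it bounds the other overfitting events. Hence
\[
\limsup_{n\to\infty}\Lambda_n\pi_n^*\le\frac{(I^+)^2}{1-2\varepsilon}+\frac C\varepsilon\int_{(0,\infty)\setminus[1/M,M]}e^{-x^2/C}\mathrm dx,
\]
where $C$ does not depend on $M$, $N$, or $\varepsilon$. Let $N\to\infty$, then $M\to\infty$, and then $\varepsilon\to0$. By \eqref{eq:riemann}, $\limsup_n\Lambda_n\pi_n^*\le C_*$.

\paragraph{The remaining assertions.}
If $\lambda=0$ and $\bG=\Id$, then
\[
H_z(t)=q(q-1)F'(z)^2F(z)^{q-2}\,\mathbf 1(t<z^2).
\]
Lemma \ref{lem:energy}(ii) gives $E(H_z)=\|H_z\|_1/2$, from which \eqref{eq:Cq} follows.

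Finally, suppose that $P_n(\delta_{s+1})=o_\PP(1)$, and take $M=2$. The event $\cG_n\cap\{A_1<1/2\}$ has probability bounded away from zero, and on it $g_n(1/2)\le nP_n(\delta_{s+1})/\sigma^2$. Since $g_n$ is deterministic, $g_n(1/2)=o(n)$. Choosing $N$ so that $I^->0$, we obtain $n\pi_n(P_n)\to\infty$ from \eqref{eq:lower}.\qed

\section{Proof of Theorem \ref{thm:stair}}\label{app:stair}

\paragraph{Preliminary limits.}
Put $\ell=2\log p$, and note that $q\sim p$. After enlarging the probability space if necessary, we can write
\[
\sqrt n(\hat{\bb}_n-\bb_0)/\sigma=T\bm Z,
\]
where $\bm Z\sim\mathrm N(\bm0,\Id)$ and $T>0$ is independent of $\bm Z$. For an orthogonal design, $T=1$. For the normal design, $n/T^2\sim\chi^2_{n-p+1}$. This follows from the Cram\'er--Wold device, since $1/\{\bm a^\top(\X^\top\X)^{-1}\bm a\}\sim\chi^2_{n-p+1}$ for every unit vector $\bm a$ \citep[Sec.~3.2]{muirhead}.

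Put $c_n=1$ in the first case and $c_n=\sqrt{n/(n-p+1)}$ in the second. Then $c_n\to1$ and $T/c_n=1+O_\PP(n^{-1/2})$. The first order behavior of normal extremes gives, for each fixed $k\ge1$,
\begin{equation}\label{eq:extremes}
A_k^2/\ell\overset{\PP}{\longrightarrow}1,\qquad A_0^2/\ell\overset{\PP}{\longrightarrow}\kappa.
\end{equation}
If $\kappa<1$, then $\PP(A_0>A_1)\to0$, which settles that case.

Next, we claim that
\begin{equation}\label{eq:gains}
\max_{k\in[q-1]}\frac1k\Big|W_k-\sum_{i=1}^kA_i^2\Big|=o_\PP(\ell),\qquad D-A_0^2=o_\PP(\ell).
\end{equation}
Both quantities vanish for an orthogonal design. For the normal design, all singular values of $\X$ are within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \citep[Thm.~II.13]{davidson}. Thus $\hat{\bS}-\Id=o_\PP(1)$ in operator norm, and the same holds uniformly over the principal submatrices of $\hat{\bG}-\Id$. Given $\X$, the vectors $\bm\xi-\bm U=(\hat{\bG}-\Id)\bm U$ and $\hat{\bS}_{\rR\rR}^{-1}\hat{\bS}_{\rR\rI}\bm U$ are centered normal, with largest coordinate variance $o_\PP(1)$. By the union bound, their supremum norms are $o_\PP(\sqrt\ell)$. Now \eqref{eq:gains} follows from \eqref{eq:ls} and \eqref{eq:extremes}.

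For fixed $m\in\mathbb N$ and $\varepsilon>0$, let $\mathcal B_n$ be the event that $|D/\ell-\kappa|\le\varepsilon$, that $W_k\le(1+\varepsilon)k\ell$ for all $k$, and that $W_k\ge(1-\varepsilon)k\ell$ for $k\le m$. This event does not depend on the penalty, and $\PP(\mathcal B_n)\to1$.

The points $\Theta_k=q\{1-F(A_k/T)\}$, for $k\in[q]$, are the increasing order statistics of $q$ independent uniform variables on $(0,q)$. They are independent of $(T,A_0)$. The joint density of the first $m+1$ points is
\[
\frac{q!}{(q-m-1)!\,q^{m+1}}\Big(1-\frac{\theta_{m+1}}q\Big)^{q-m-1},\qquad 0<\theta_1<\dots<\theta_{m+1}<q,
\]
which converges to $e^{-\theta_{m+1}}$. By Scheff\'e's lemma, these points converge in total variation to the first $m+1$ points of a unit rate Poisson process.

Given $\bm t$, let $\iota(\theta)=i$ on $(t_{i-1},t_i]$, and $\iota(\theta)=\infty$ for $\theta>t_m$. In terms of ordered points $\theta_1<\theta_2<\cdots$, the event $\mathcal V(\bm t)$ says exactly that
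\begin{equation}\label{eq:V}
\iota(\theta_1)\le m\quad\text{and}\quad\iota(\theta_{k+1})\ge\iota(\theta_1)+k\quad\text{for all }k\in[m].
\end{equation}
This involves only the first $m+1$ points. It forces $\iota(\theta_{m+1})=\infty$, so the second inequality then holds for all $k$.

\paragraph{No penalty exceeds $v_m$.}
Let $m>\kappa$, and choose $\varepsilon$ so that $\kappa+\varepsilon<m(1-\varepsilon)$. For $g\in\mathcal P$, consider the function
\[
x\mapsto1+\Big\lfloor\frac{(g(x)-g(A_0))_+}{(1-\varepsilon)\ell}\Big\rfloor,
\]
with all values above $m$ replaced by $\infty$. It is nondecreasing in $\theta=q\{1-F(x/T)\}$. Apart from finitely many endpoints, it therefore equals $\iota(\theta)$ for some $\bm t$ that depends only on $g$, $T$, and $A_0$.

If selection is correct and $\mathcal B_n$ occurs, then Lemma \ref{lem:event}(i) gives
\[
0\le g(A_1)-g(A_0)<m(1-\varepsilon)\ell,\qquad g(A_{k+1})-g(A_1)\ge k(1-\varepsilon)\ell\quad(k\in[m]).
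\]
Thus the $\Theta_k$ satisfy \eqref{eq:V}. Condition on $(T,A_0)$ and use the convergence in total variation. This yields $1-\pi_n(P)\le v_m+o(1)$, uniformly in $P\in\mathcal P$.

\paragraph{The value $v_m$ is attained.}
Let $m\ge2$ and $\kappa>m-1$, and choose $\varepsilon$ so that $(m-1)(1+\varepsilon)<\kappa-\varepsilon$. For a fixed $\bm t$, define $g\in\mathcal P$ by
\[
g(x)=(1+\varepsilon)\ell\,\min\big\{\iota\big(q\{1-F(x/c_n)\}\big)-1,\ q+m\big\}.
\]
Since $\ell(T/c_n-1)=o_\PP(1)$, the normal tail expansion and \eqref{eq:extremes} show that $q\{1-F(A_k/c_n)\}=(1+o_\PP(1))\Theta_k$ for $k\le m+1$. The boundary of \eqref{eq:V} is null under the Poisson law. Hence these points satisfy \eqref{eq:V} with probability tending to $\PP(\mathcal V(\bm t))$. When they do, and $\mathcal B_n$ occurs,
\[
g(A_1)\le(m-1)(1+\varepsilon)\ell<D,\qquad g(A_{k+1})-g(A_1)\ge k(1+\varepsilon)\ell\ge W_k
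\]
for all $k\in[q-1]$. Also, $\PP(A_0>A_1)\to1$ because $\kappa>1$. By Lemma \ref{lem:event}(ii), $\liminf_n(1-\pi_n^*)\ge\PP(\mathcal V(\bm t))$. Now take the supremum over $\bm t$.

\paragraph{Properties of $v_m$.}
The probability of $\mathcal V(\bm t)$ is continuous in $\bm t$. It tends to zero as $t_m\to\infty$, because the event allows at most $m$ points in $(0,t_m]$. The supremum is thus attained. Appending a cell of small length $d$ to a maximizer gives
\[
v_{m+1}\ge v_m(1+d)e^{-d}+e^{-t_m}de^{-d}>v_m.
\]

For $m=2$ and cell lengths $d_1,d_2$, the probability is $(d_1+d_2+d_1d_2)e^{-d_1-d_2}$. For a given sum, this is largest when $d_1=d_2=d$. The function $(2d+d^2)e^{-2d}$ is maximized at $d=(\sqrt5-1)/2$, which gives the stated value of $v_2$.

The event $\mathcal V(\bm t)$ requires that the first nonempty cell contain exactly one point. Let $1-u_m$ be the largest probability of this weaker event, with $u_0=1$. Conditioning on the first cell gives the recursion of \citet[Thm.~2]{shah}:
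\[
1-u_m=\max_{d\ge0}\,e^{-d}(d+1-u_{m-1})=e^{-u_{m-1}}.
\]
Thus $u_m$ is positive and decreases to zero, and $1/u_m-1/u_{m-1}\to1/2$. Consequently, $1-v_m\ge u_m>0$, and $u_m\sim2/m$.

For the reverse estimate, take $m'=m+m^{1/4}$ and $t_i=-2\log(1-i/m')$. All cells are empty with probability at most $m^{-3/2}$. Any other failure requires, for some $j\le i\le m$ and $k=i-j+1$, that the cells before $j$ be empty and that cells $j,\dots,i$ contain at least $k+1$ points. With $d=m'-i\ge m^{1/4}$, we have $e^{-t_{j-1}}=(d+k)^2/m'^2$ and $t_i-t_{j-1}\le2k/d$. That event therefore has probability at most
\[
\frac{(d+k)^2}{m^2}\,\frac{(2k/d)^{k+1}}{(k+1)!}
\le\frac{(1+km^{-1/4})^2}{m^2}\,\frac{(2k)^{k+1}}{(k+1)!}\,m^{-(k-1)/4}.
\]
Sum over $j\in[m]$ and $k\ge1$. The terms with $k=1$ contribute $(2+o(1))/m$. The rest contribute $o(1/m)$, since $(2k)^{k+1}/(k+1)!\le(2e)^{k+1}$. Hence $1-v_m\le(2+o(1))/m$.\qed

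\section{Proof of Theorem \ref{thm:power}}\label{app:power}

We first show that if $g(x)=\tau_nx^{-r}$, where $\tau_n\to\infty$ and $\tau_n=O(n)$, then for each $M>1$,
\begin{equation}\label{eq:smooth}
\tau_n\PP(\cG_n\cap\cO_1,\ 1/M\le A_1\le M)\longrightarrow\frac1r\int_{1/M}^Mz^{1+r}\|H_z\|_1\,\mathrm dz.
\end{equation}
Fix $\eta\in(0,1]$. By Lemma \ref{lem:approx}, up to a factor $1+o(1)$ and an additive $o(1/n)$, the probability lies between the two integrals
\[
\int_{1/M}^M\int_0^xh\big(x,y,g(y)-g(x)\pm\eta\big)\,\mathrm dy\,\mathrm dx.
\]
Substitute $y=x-v/\tau_n$. Then $g(y)-g(x)$ is at least $rx^{-1-r}v$, and it converges to this value. The integrands are bounded, and they vanish outside a bounded range of $v$. By the continuity of $h$ noted in Appendix \ref{app:fixed}, the integrals multiplied by $\tau_n$ converge to
\[
\int_{1/M}^M\int_0^\infty h(x,x,rx^{-1-r}v\pm\eta)\,\mathrm dv\,\mathrm dx.
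\]
Letting $\eta\to0$ proves \eqref{eq:smooth}.

\paragraph{Part (i).}
The penalty \eqref{eq:power} has $g(x)=\tau_nx^{-r}$, with $\tau_n=c\sigma^{-2-r}n^{(1+r)/2}\log n$. Since $rx^{-1-r}\ge e^{-x}/C$, Lemma \ref{lem:tails} applies with $\tau=\tau_n/C$. Together with \eqref{eq:smooth}, and letting $M\to\infty$, it gives
\[
\tau_n\PP\Big(\cG_n\cap\bigcup_k\cO_k\Big)\longrightarrow\frac1r\int_0^\infty z^{1+r}\|H_z\|_1\,\mathrm dz.
\]
By Lemma \ref{lem:event}, it remains to bound the probabilities of $\cG_n^{\mathrm c}$ and of $\cG_n\cap\{g(A_1)\ge D\}$. The first is $o(1/n)$. The second event implies that $A_1\le C(\tau_n/n)^{1/r}$, so its probability is at most $C(\tau_n/n)^{q/r}$. As $r\le1/2$ and $q\ge2$, this is $O(n^{-1}\log^4n)$. Both probabilities are $o(1/\tau_n)$.

\paragraph{Part (ii).}
The standardized penalty is now $\hat\tau x^{-r}$, for a random $\hat\tau$. Lemma \ref{lem:event} still holds, since its proof is pathwise. On $\cG_n\cap\{1/2\le A_1\le2\}$, correct selection requires that
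\[
\hat\tau(A_1^{-r}-A_0^{-r})<D\le Cn.
\]
For large $n$, this forces $\hat\tau\le C'n$, where $C'$ is a constant. Correct selection then also requires that $C'n(A_2^{-r}-A_1^{-r})\ge W_1$. Hence selection is incorrect on the event in \eqref{eq:smooth} with $M=2$ and $\tau_n=C'n$. The probability of that event is asymptotic to a positive multiple of $1/n$.

\paragraph{Part (iii).}
Choose $R$ so that $\EE[\bm X\bm X^\top\mathbf 1(\|\bm X\|\le R)]$ is positive definite. The matrix $\hat{\bS}$ dominates the sample version of this matrix. Applying Hoeffding's inequality to each entry, we find that $\hat{\bS}\succeq\Id/C$ outside an event of probability at most $Ce^{-n/C}$. Given such an $\X$,
\[
Q=n\sigma^{-2}(\tilde{\bb}-\bb_0)^\top\hat{\bS}(\tilde{\bb}-\bb_0)\sim\chi_p^2.
\]
By \eqref{eq:ridge}, both $\tilde{\bb}$ and $\hat{\bb}_n$ are then within $C\sqrt{(1+Q)/n}$ of $\bb_0$. In particular, a fixed threshold in $(0,\beta_{\min})$ errs with exponentially small probability, as stated in the Introduction.

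Put $\gamma=(1+r)/(2+r)\in(1/2,1)$, and suppose also that $Q\le4n^\gamma$. Then, for large $n$, $A_1\le Cn^{\gamma/2}<\sqrt n/C\le A_0$. Subtract $\hat\psi_n(\emptyset)$ from the modified criterion and multiply by $n/\sigma^2$. With $\tau_n$ as in part (i), the resulting value at the true index $s+1$ is at most
\[
Q+g(A_0)\le4n^\gamma+C\sqrt n\log n.
\]
At each index $k>s+1$, it is at least
\[
g(A_1)\ge\tau_nn^{-r\gamma/2}/C\ge n^\gamma(\log n)/C.
\]
At each index $k\le s$, the coordinate $j_*$ is omitted, so the value is at least $n\tilde\beta_{j_*}^2/C\ge n/C$. Thus $s+1$ is the unique minimizer for large $n$. The error probability is at most
\[
Ce^{-n/C}+\PP(\chi_p^2>4n^\gamma)\le Ce^{-n/C}+Ce^{-4n^\gamma/3},
\]
which is eventually smaller than $e^{-n^\gamma}$.\qed

\begin{thebibliography}{12}

\bibitem[Birg\'e and Massart(2007)]{birge}
L.~Birg\'e and P.~Massart.
Minimal penalties for Gaussian model selection.
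\emph{Probability Theory and Related Fields}, 138:33--73, 2007.

\bibitem[Butucea et~al.(2018)]{butucea}
C.~Butucea, M.~Ndaoud, N.~A. Stepanova, and A.~B. Tsybakov.
Variable selection with Hamming loss.
\emph{Annals of Statistics}, 46:1837--1875, 2018.

\bibitem[Davidson and Szarek(2001)]{davidson}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366. North-Holland, 2001.

\bibitem[Gao and Stoev(2020)]{gao}
Z.~Gao and S.~Stoev.
Fundamental limits of exact support recovery in high dimensions.
\emph{Bernoulli}, 26:2605--2638, 2020.

\bibitem[Genovese et~al.(2012)]{genovese}
C.~R. Genovese, J.~Jin, L.~Wasserman, and Z.~Yao.
A comparison of the lasso and marginal regression.
\emph{Journal of Machine Learning Research}, 13:2107--2143, 2012.

\bibitem[Gray and Neuhoff(1998)]{gray}
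R.~M. Gray and D.~L. Neuhoff.
Quantization.
\emph{IEEE Transactions on Information Theory}, 44:2325--2383, 1998.

\bibitem[Ho and Nguyen(2025)]{ho}
K.~L.~K. Ho and H.~D. Nguyen.
Variable selection via thresholding.
arXiv:2503.21137, 2025.

\bibitem[Muirhead(1982)]{muirhead}
R.~J. Muirhead.
\emph{Aspects of Multivariate Statistical Theory}.
Wiley, 1982.

\bibitem[Pokarowski and Mielniczuk(2015)]{pokarowski}
P.~Pokarowski and J.~Mielniczuk.
Combined $\ell_1$ and greedy $\ell_0$ penalized least squares for linear model selection.
\emph{Journal of Machine Learning Research}, 16:961--992, 2015.

\bibitem[Shah et~al.(2010)]{shah}
V.~Shah, N.~B. Mehta, and R.~Yim.
Optimal timer based selection schemes.
\emph{IEEE Transactions on Communications}, 58:1814--1823, 2010. Numbering as in arXiv:0909.1241.

\bibitem[Sin and White(1996)]{sin}
C.-Y. Sin and H.~White.
Information criteria for selecting possibly misspecified parametric models.
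\emph{Journal of Econometrics}, 71:207--225, 1996.

\bibitem[Zheng and Loh(1995)]{zheng}
X.~Zheng and W.-Y. Loh.
Consistent variable selection in linear models.
\emph{Journal of the American Statistical Association}, 90:151--156, 1995.

\end{thebibliography}

\end{document}
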